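# BERRY–ESSEEN BOUNDS AND EDGEWORTH EXPANSIONS FOR LOCAL LEAST ABSOLUTE DEVIATIONS IN MIXING TIME SERIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall, Peng and Yao (2002) gave a central limit theorem for the local linear least-absolute-deviations estimator of a conditional median from heavy-tailed time series. They stated without proof that the error of the normal approximation is $O\{(nh)^{-1/2}\}$. We prove a Berry–Esseen bound of order $(nh^p)^{-1/2}$ for local polynomial fits of any degree with $p$ regressors, at interior and boundary points. The estimator is centred at the population fit and scaled using its finite-sample sandwich variance. No moments are required. We assume a Lipschitz kernel, a locally Lipschitz conditional density, local bounds on joint distributions, and strong mixing at a geometric or sufficiently fast polynomial rate, with matching bandwidth restrictions. Under two further local conditions we obtain a one-term Edgeworth expansion, which shows that the order cannot in general be improved. For smooth first-order Markov chains meeting our conditions, and $nh^5=O(1)$, the stated rate of convergence to the limit law holds in one-step prediction. It can fail in two-step prediction: for a symmetric stable autoregression and $h\asymp n^{-1/5}$, the distance from the limit law has exact order $n^{-1/5}$ rather than $n^{-2/5}$.

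**Keywords.** Berry–Esseen bound, conditional median, Edgeworth expansion, heavy tail, least absolute deviations, local polynomial regression, prediction, strong mixing.

**Short title.** Accuracy of local $L_1$ fits

## 1 Introduction

A time series whose variance may be infinite is naturally predicted by a conditional median, which can be estimated by a local fit in the $L_1$ norm. Theorem 1 of Hall, Peng and Yao (2002), hereafter HPY, states that the local linear fit is asymptotically normal under strong mixing. In their Remark 9 they add that, under smoothness conditions, the distribution converges at rate $(nh)^{-1/2}$, where $n$ is the sample size and $h$ the bandwidth. They give no proof.

The usual method does not reach this rate. Write $N=nh^p$, where $p$ is the number of regressors. The standardised estimator differs from its linear approximation by a remainder of size about $N^{-1/4}$. An argument that only bounds this remainder therefore stops at $N^{-1/4}$.

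We do not linearise the estimator. We use convexity to trap each of its coordinates between those of two slightly tilted estimators. The densities of the tilted estimators have exact formulae, which can be evaluated under strong mixing because visits to the smoothing window are rare. This leads to three results.

Theorem 1 is a Berry–Esseen bound of order $N^{-1/2}$, with no logarithmic factor, for the estimator centred at the population fit and scaled using its sandwich variance. It covers every degree, every $p$, and boundary points.

Theorem 2 identifies the term of order $N^{-1/2}$. It needs a continuously differentiable conditional density, and a condition on overlapping observations that is satisfied in Markov prediction. The term depends neither on the tails nor on the serial dependence.

Theorem 3 returns to the centring and variance of HPY, for smooth first-order Markov chains and $nh^5=O(1)$. It proves their rate for one-step prediction. At longer horizons it exhibits an additional term of order $h$, which can dominate.

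Theorems 1 and 2 require no moments, and only continuity of the median function. In other respects our conditions are stronger than those of HPY. We need a Lipschitz kernel, a conditional density that is Lipschitz near the median, local bounds on joint distributions, a polynomially small bandwidth, and faster mixing. Causal, invertible ARMA processes with symmetric stable innovations are covered.

First-order theory for conditional quantiles of dependent data was developed by Honda (2000), Cai (2002) and Hallin, Lu and Yu (2009), among others. Kong, Linton and Xia (2010) gave a uniform Bahadur representation for local polynomial fits under strong mixing, with the essentially optimal remainder $(N^{-1}\log n)^{3/4}$.

The closest results on distributional accuracy concern other settings. For linear regression with independent data, De Angelis, Hall and Young (1993) derived Edgeworth expansions for the $L_1$ estimator under random design. Portnoy (2012) obtained a normal density approximation with error $n^{-1/2}(\log n)^{3/2}$ under fixed design, starting from the density formula of Koenker and Bassett (1978). Horowitz (1998) obtained refinements for a smoothed estimator. For weakly dependent data, Lahiri and Sun (2009) proved an $n^{-1/2}$ Berry–Esseen bound for unconditional sample quantiles, by inverting the empirical distribution function. That inversion is unavailable when slopes are also fitted. We know of no published bound of optimal order, or Edgeworth expansion, for an unsmoothed local polynomial $L_1$ fit to dependent data.

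## 2 Definitions and models

### 2.1 Conditional medians and local fits

Let $Z_t=(X_t,Y_t)$ be strictly stationary, with $X_t\in R^p$ and $Y_t\in R$. Let $\mu(v)$ be the median of $Y_t$ given $X_t=v$. Let $Q(u)\in R^d$ list the monomials in $u\in R^p$ up to a fixed degree, beginning with $1$. For a fixed point $x$ and a kernel $K$, put $K_t=K\{(X_t-x)/h\}$ and $Q_t=Q\{(X_t-x)/h\}$. The estimator is $\widehat\mu(x)=\widehat\theta_1$, where $\widehat\theta$ is any measurable minimiser of

$$G(\theta)=\sum_{t=1}^n|Y_t-\theta^TQ_t|\,K_t .$$

By the *local linear* case we mean $p=1$ and $Q(u)=(1,u)^T$, which gives the estimator of HPY.

The population score is

$$a(\theta)=h^{-p}E\{K_0Q_0\,\mathrm{sgn}(\theta^TQ_0-Y_0)\}.$$

Under the conditions of Section 3 it has a unique zero $\theta_h$ for small $h$. Write $\mu_h(x)$ for the first coordinate of $\theta_h$, and define

$$H_n=a'(\theta_h),\qquad V_n=\frac1N\mathrm{Var}\Big\{\sum_{t=1}^nK_tQ_t\,\mathrm{sgn}(\theta_h^TQ_t-Y_t)\Big\},\qquad \sigma_n^2=(H_n^{-1}V_nH_n^{-1})_{11}.$$

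### 2.2 Prediction models

For prediction $m$ steps ahead we take

$$X_t=(Y_{t-m},\ldots,Y_{t-m-p+1})^T. \tag{2.1}$$

We say that $\{Y_t\}$ has a *bounded predictive density* if the law of $Y_t$ given $Y_{t-1},Y_{t-2},\ldots$ has a density bounded by a constant $C$. Any $k$ distinct terms of the series then have a joint density bounded by $C^k$.

A causal, invertible ARMA process with symmetric stable innovations has this property, and it is geometrically mixing (Pham and Tran, 1985). Moreover, $Z_0$ is the sum of a nonsingular linear image of $p+1$ innovations and an independent vector. Its density is therefore positive, with bounded derivatives, and $\mu$ is continuous.

## 3 Accuracy of the normal approximation

### 3.1 Berry–Esseen bound and Edgeworth expansion

Let $\mathcal C\subset R^p$ be a closed convex cone with non-empty interior. The choice $\mathcal C=R^p$ describes an interior point, and other choices describe boundary points. For some $\delta>0$ put

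$$\mathcal X=\{v\in x+\mathcal C:|v-x|\le\delta\},\qquad \mathcal Y=[\mu(x)-\delta,\mu(x)+\delta].$$

Let $I_t$ be the indicator of $|X_t-x|\le h$, and let $\alpha(\cdot)$ denote the strong mixing coefficients of $\{Z_t\}$. We write $\Phi$ and $\phi$ for the standard normal distribution and density functions, and $C,c$ for generic positive constants.

**(C1)** On the ball $|v-x|\le\delta$, $X_0$ has a density $f$ that is continuous and positive on $\mathcal X$ and zero elsewhere. The function $\mu$ is continuous on $\mathcal X$. Given $X_0=v\in\mathcal X$, $Y_0$ has a density $g(y|v)$ on $\mathcal Y$. This density is positive and continuous on $\mathcal Y\times\mathcal X$, and Lipschitz in $y$ uniformly in $v$.

**(C2)** $K$ is a symmetric, Lipschitz probability density supported in the unit ball, with $K(0)>0$.

**(C3)** There is a finite set $\mathcal E$ of non-zero lags such that, for all small $h$:

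- (i) $E(I_0I_j)\le Ch^{p+1}$ for all $j\ne0$;
- (ii) $E(I_j|Z_0)\le Ch$ on $\{Z_0\in\mathcal X\times\mathcal Y\}$, for all $j\notin\mathcal E\cup\{0\}$;
- (iii) on $\{X_0\in\mathcal X\}$, the law of $Y_0$ given $X_0,Z_{-1},Z_{-2},\ldots$ has a density on $\mathcal Y$ bounded by $C$.

**(C4)** $h=O(n^{-\gamma})$ for some $\gamma>0$, and there are positive integers $L=L_n$ such that $L^2h\to0$, $L^2/N\to0$ and $\alpha(L)=O(n^{-8d})$.

**(C5)** For each $j\in\mathcal E$, $Y_j$ and $Z_0$ are conditionally independent given $X_j$.

**Remark 1:** *Conditions on joint distributions.* Suppose that (2.1) and (C1) hold and that the predictive density is bounded. Then (C3)(i) and (iii) are immediate. The density of $Z_0$ is bounded below on $\mathcal X\times\mathcal Y$, so (ii) holds whenever $X_j$ contains a term of the series that does not occur in $Z_0$. Hence we may take $\mathcal E=\{m\}$.

If the series is Markov of order $p$, then (C5) holds at every $x$. Without the Markov property it holds whenever $\mu(x)\ne x_1$. Indeed, the first coordinate of $X_m$ is $Y_0$, so after reducing $\delta$ we may take $\mathcal E$ empty.

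HPY have no counterpart of (C3)(i), but some such condition is needed for the usual variance formula. If $Z_t$ repeats $Z_{t-1}$ with probability $\frac12$ and is otherwise drawn afresh, the process is geometrically mixing and the limit of $V_n$ is tripled.

**Remark 2:** *Mixing and bandwidth.* Under geometric mixing we take $L\asymp\log n$. Then (C4) holds whenever $h=O(n^{-\gamma})$ and $N/(\log n)^2\to\infty$. If $\alpha(j)=O(j^{-A})$ and $h\asymp n^{-\gamma}$ with $0<\gamma<1/p$, it holds for $A>16d/\min(\gamma,1-p\gamma)$. We have not tried to minimise this exponent.

**Theorem 1.** *Under (C1)–(C4),*

$$\sup_z\Big|P\big[\sqrt N\{\widehat\mu(x)-\mu_h(x)\}\le z\sigma_n\big]-\Phi(z)\Big|=O(N^{-1/2}).$$

To describe the next term, put $g_\mu(v)=g\{\mu(v)|v\}$ and $\Gamma_j=\int_{\mathcal C}K^jQQ^T$ for $j=1,2$. With $e_j$ denoting the coordinate vectors, define

$$\Sigma=\frac{\Gamma_1^{-1}\Gamma_2\Gamma_1^{-1}}{4f(x)g_\mu(x)^2},\qquad \sigma^2=\Sigma_{11},\qquad K^*(u)=e_1^T\Gamma_1^{-1}Q(u)K(u).$$

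Let $b_h$ be the supremum of $|\theta_h^TQ(u)-\mu(x+hu)|$ over $u\in\mathcal C$ with $|u|\le1$. We shall see that $b_h\to0$ and $\sigma_n\to\sigma$.

Finally, let $W$ be normal with mean zero and covariance $V_n$, and let $\widetilde\theta$ solve $a(\widetilde\theta)=N^{-1/2}W$. The solution exists and is unique outside an event of probability $O(e^{-cN})$, on which $\widetilde\theta$ may be defined arbitrarily.

**Theorem 2.** *Under (C1)–(C5),*

$$\sup_y\big|P\{\widehat\mu(x)\le y\}-P(\widetilde\theta_1\le y)\big|=O\Big(\frac{L^2h+b_h}{\sqrt N}+\frac LN\Big)=o(N^{-1/2}). \tag{3.1}$$

*Suppose also that $\partial g/\partial y$ exists and is continuous on $\mathcal Y\times\mathcal X$, and let $g'$ be its value at $(\mu(x),x)$. Then, uniformly in $z$,*

$$P\big[\sqrt N\{\widehat\mu(x)-\mu_h(x)\}\le z\sigma_n\big]=\Phi(z)+N^{-1/2}q(z)\phi(z)+o(N^{-1/2}), \tag{3.2}$$

*where*

$$q(z)=\frac{g'}{2\sigma g_\mu(x)}\int_{\mathcal C}K^*(u)\Big[Q(u)^T\Sigma Q(u)+(z^2-1)\frac{\{e_1^T\Sigma Q(u)\}^2}{\sigma^2}\Big]du .$$

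**Remark 3:** *Optimality of the rate.* Consider the local linear case at an interior point, and put $\sigma_0=\int u^2K$, $\kappa_1=\int K^2$ and $\kappa_2=\int u^2K^2$. Then $\sigma^2=\kappa_1/\{4f(x)g_\mu(x)^2\}$ is the variance in HPY, and

$$q(z)=\frac{\sigma g'}{2g_\mu(x)}\Big(z^2+\frac{\kappa_2}{\kappa_1\sigma_0}\Big).$$

A normal distribution function within $O(N^{-1/2})$ of $\Phi$ differs from $\Phi$ by a linear combination of $\phi(z)$ and $z\phi(z)$, up to $O(N^{-1})$. So if (3.2) holds with $g'\neq0$, no choice of centring and scale gives a normal approximation with error $o(N^{-1/2})$.

**Remark 4:** *Symmetry.* If $g'=0$, as for symmetric errors, (3.2) gives a normal approximation with error $o(N^{-1/2})$. Since $q$ is even, the same accuracy holds for symmetric two-sided probabilities whatever the value of $g'$. These statements concern the deterministic quantities $\mu_h(x)$ and $\sigma_n$. We do not study the effect of estimating them.

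### 3.2 Distance from the limit law

We now use the centring and variance of HPY. Let $\{Y_t\}$ be a first-order Markov chain, $X_t=Y_{t-m}$, and $D_t=\mathrm{sgn}\{\mu(X_t)-Y_t\}$. If $(X_0,X_j)$ has a density $f_j$ for $1\le j<m$, put

$$\lambda_j(u,v)=f_j(u,v)\,E(D_0D_j|X_0=u,X_j=v),\qquad \lambda=\frac1{\kappa_1f(x)}\sum_{j=1}^{m-1}\lambda_j(x,x).$$

**Theorem 3.** *In this Markov setting, let $\widehat\mu$ be the local linear estimator and $x$ an interior point. Assume (C1)–(C4) and $nh^5=O(1)$. Suppose that near $x$ the function $\mu$ has four bounded derivatives, and $f$ and $g_\mu$ have two. Suppose also that $\lambda_j$ exists and is continuous at $(x,x)$ for $1\le j<m$. Then, uniformly in $z$,*

$$P\Big[\sqrt{nh}\,\big\{\widehat\mu(x)-\mu(x)-\tfrac12h^2\sigma_0\mu''(x)\big\}\le z\sigma\Big]=\Phi(z)-\lambda h\,z\phi(z)+o(h)+O\{(nh)^{-1/2}\}.$$

*If $m=1$, the right-hand side is $\Phi(z)+O\{(nh)^{-1/2}\}$.*

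**Remark 5:** *Two-step prediction.* Let $Y_t=\beta Y_{t-1}+\varepsilon_t$ with $0<|\beta|<1$, where $\varepsilon_t$ is symmetric stable with density $f_\varepsilon$ and distribution function $F_\varepsilon$. Take $m=2$, so that $\mu(x)=\beta^2x$. Given $X_0=X_1=x$, the two prediction errors are $\varepsilon_0+\beta(1-\beta)x$ and $\varepsilon_1+\beta\varepsilon_0$. By symmetry,

$$\lambda_1(x,x)=2f(x)\,f_\varepsilon\{(1-\beta)x\}\;E\big[\{2F_\varepsilon(\beta\varepsilon_0)-1\}\,\mathbf 1\{\varepsilon_0>|\beta(1-\beta)x|\}\big].$$

This is non-zero for every $x$. If $nh^3\to\infty$ and $nh^5=O(1)$, the Kolmogorov distance from the limit law is therefore asymptotic to $|\lambda|h/\sqrt{2\pi e}$. For $h\asymp n^{-1/5}$ it has order $n^{-1/5}$. In the same model, the standardisation in Theorem 2 gives error $o(n^{-2/5})$. For the effect of dependence on the variance of linear kernel estimators, see Hart (1984) and Robinson (1986).

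## Appendix: Proofs of Theorems

### A.1 Preliminaries

Throughout, $n$ is large, and constants do not depend on $n$ or on the arguments $\theta$ and $s$.

*The population score.* In a fixed neighbourhood of $\mu(x)e_1$,

$$a(\theta)=2\int_{\mathcal C}K(u)Q(u)f(x+hu)\int_{\mu(x+hu)}^{\theta^TQ(u)}g(y|x+hu)\,dy\,du. \tag{A.1}$$

There $a'$ is symmetric and Lipschitz, with eigenvalues in $[c,C]$. Also $a\{\mu(x)e_1\}\to0$, and $a$ is everywhere a subgradient of the convex function $h^{-p}E\{K_0(|Y_0-\theta^TQ_0|-|Y_0|)\}$. Hence $\theta_h$ exists and is unique, $b_h\to0$, and $H_n\to2f(x)g_\mu(x)\Gamma_1$.

In Sections A.1–A.3 we move the origin to $\theta_h$, so that $\theta$, $\widehat\theta$ and $\widetilde\theta$ denote deviations from $\theta_h$. Let $\Theta=\{|\theta|\le\theta_0\}$, where $\theta_0$ is a small constant.

We prove Theorems 1 and 2 together. For Theorem 1 put $\tau=1$ and $\epsilon_n=N^{-1/2}$. For Theorem 2 put

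$$\tau=Lh+b_h+|\theta|+\eta,\qquad \epsilon_n=N^{-1/2}(L^2h+b_h)+L/N,$$

where $\eta=N^{-3}$. In both cases $N^{-1}\le\epsilon_n$ and $N^{-1/2}\tau\le C\epsilon_n(1+\sqrt N|\theta|)$.

*Smoothing.* Let $\psi(r)=\max\{-1,\min(1,r/\eta)\}$ and $r_t=(\theta_h+\theta)^TQ_t-Y_t$. Define

$$\xi_t=K_tQ_t\psi(r_t),\qquad S(\theta)=\sum_{t=1}^n\xi_t,\qquad \bar a(\theta)=h^{-p}E\xi_0 .$$

Then $S$ is the gradient of the convex function $G_\eta$ obtained from $G$ on replacing $|r|$ by $(r^2+\eta^2)/(2\eta)$ for $|r|<\eta$. We have

$$G\le G_\eta\le G+\tfrac12\eta\sum_tK_t. \tag{A.2}$$

On $\Theta$, $\bar a=a+O(\eta)$ and the eigenvalues of $\bar a'$ lie in $[c,C]$. Thus $a$ and $\bar a$ are one-to-one on $\Theta$, and their images contain a fixed ball about $0$.

*Blocks.* We may assume that $L>|j|$ for all $j\in\mathcal E$. Divide $\{1,\ldots,n\}$ into $M\asymp n/L$ consecutive blocks, with lengths between $L$ and $2L$. Let $B_k$ and $\nu_k$ be the sums of $\xi_t$ and $I_t$ over block $k$. Then $|B_k|\le C\nu_k\le CL$, and by (C3)(i),

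$$E\nu_k^2\le CLh^p,\qquad E\{\nu_k(\nu_k-1)\}+E(\nu_k\nu_{k+1})\le CL^2h^{p+1}. \tag{A.3}$$

On $\{Z_t\in\mathcal X\times\mathcal Y\}$ we have

$$\sum_{0<|j-t|\le4L}|E(\xi_j|Z_t)|\le C\tau,\qquad E\Big\{\Big(\sum_{|j-t|\le4L}I_j\Big)^2\Big|Z_t\Big\}\le C. \tag{A.4}$$

Indeed, by (C3)(ii) the non-zero lags outside $\mathcal E$ contribute $O(Lh)$ to the first quantity and $O(L^2h)$ to the second. The remaining lags contribute $O(1)$. Under (C5), a lag in $\mathcal E$ contributes only $O(|\theta|+b_h+\eta)$ to the first quantity, because $E(\xi_j|X_j,Z_t)=E(\xi_j|X_j)$ is of that order. The first bound also holds for $\xi^0_j=K_jQ_j\,\mathrm{sgn}(\theta_h^TQ_j-Y_j)$.

We use the following inequality of Volkonskii and Rozanov (1959). If $U_1,\ldots,U_r$ are complex variables bounded by $1$, depending on successive time intervals separated by at least $L$, then

$$\Big|E\prod U_l-\prod EU_l\Big|\le16(r-1)\alpha(L). \tag{A.5}$$

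Put $\alpha_n=n^{-8d}$, so that $\alpha(L)=O(\alpha_n)$.

*Second moments.* Let $\mathcal P$ be the set of ordered pairs $(t,j)$ lying in the same or adjacent blocks. Since $E\xi_t^0=0$, (A.5) gives $NV_n=\sum_{\mathcal P}E\xi_t^0\xi_j^{0T}+O(n^2\alpha_n)$. By (C3)(i) the terms with $t\ne j$ total $O(NLh)$. Hence $V_n\to f(x)\Gamma_2$, which is positive definite. The same argument gives $\mathrm{Var}(\sum K_t)=O(N)$.

The event $\xi_t\ne\xi_t^0$ has probability $O\{h^p(|\theta|+\eta)\}$ and implies $Z_t\in\mathcal X\times\mathcal Y$. For $t\neq j$ write

$$\xi_t\xi_j^T-\xi_t^0\xi_j^{0T}=(\xi_t-\xi_t^0)\xi_j^T+\xi_t^0(\xi_j-\xi_j^0)^T,$$

and apply (A.4) to each term. For $t=j$ the two products differ only if $I_t=1$ and $|r_t|<\eta$. Therefore

$$\sum_{\mathcal P}E\xi_t\xi_j^T=N\{V_n+O(|\theta|\tau+\eta)\}. \tag{A.6}$$

*A Cramér bound.* For each $s_0>0$ there is $c>0$ such that

$$E\{1-\cos(s^T\xi_0)\}\ge ch^p\qquad\text{for all real }|s|\ge s_0/2. \tag{A.7}$$

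To see this, put $y(u)=K(u)s^TQ(u)/|s|$. The left-hand side is at least $ch^p\int_{\mathcal C}[1-\cos\{|s|y(u)\}]\,du$. The functions $y$ are uniformly Lipschitz. By equivalence of norms on polynomials, $|y|\ge c_1>0$ on some ball $\mathcal O\subset\mathcal C$, where $c_1$ and the radius do not depend on $s$.

Fix a unit vector $e\in\mathcal C$. For $u\in\mathcal O$, the segment $u+re$, $0\le r\le2$, stays in $\mathcal C$ and ends at a zero of $y$. Since $y$ is Lipschitz,

$$\int_0^2[1-\cos\{|s|y(u+re)\}]\,dr\ge c\int_0^{c_1}\{1-\cos(|s|v)\}\,dv.$$

The right-hand side is bounded away from zero for $|s|\ge s_0/2$. Integrating over $u\in\mathcal O$ proves (A.7).

### A.2 Two lemmas

For a small constant $s_0$, let $\mathcal S$ be the set of complex $d$-vectors with $|\mathrm{Re}\,s|<2s_0$ and $|\mathrm{Im}\,s|<2N^{-1/2}$. We always take $s\in R^d\cup\mathcal S$. Put $\zeta_k=\exp(is^TB_k)-1$. Since $L\le\sqrt N$, the imaginary part of $s^TB_k$ is bounded, and

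$$|\zeta_k|\le C\min(1,|s|\nu_k).$$

A *run* is a non-empty set of consecutive block indices. The *components* of a set $A$ of indices are its maximal runs. We write $A^+$ for $A$ together with its neighbours.

Fix an even integer $R\ge\max(4,32d/\gamma)$. Apply (A.5) to alternate blocks and use $Lh^p\le h^{1/2}$. This shows that, for any given run of length $R$,

$$P(\nu_k>0\text{ throughout the run})\le(Ch^{1/2})^{R/2}+C\alpha_n=O(\alpha_n). \tag{A.8}$$

For $\Delta\subset A$ we have the identity

$$\prod_{k\in A\setminus\Delta}(1+\zeta_k)=\sum_T\ \prod_{k\in T}\zeta_k\prod_{k\in A\setminus(\Delta\cup T)^+}(1+\zeta_k), \tag{A.9}$$

where $T$ ranges over the subsets of $A\setminus\Delta$ such that every component of $\Delta\cup T$ meets $\Delta$. To obtain it, expand the product over subsets $T'$ of $A\setminus\Delta$, and group them according to the components of $\Delta\cup T'$ that meet $\Delta$.

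Call $T$ *short* if all its components have fewer than $R$ elements. If $|\Delta|\le3d$, the number of short $T$ is bounded. The sum of the other terms in (A.9) is then bounded, being a difference of bounded quantities. It vanishes unless the event in (A.8) occurs for a run adjacent to $\Delta$. So restricting (A.9) to short $T$ causes an error whose $L_1$ norm is $O(\alpha_n)$.

For a run $J$ and a set $A$, define

$$\omega(J)=E\prod_{k\in J}\zeta_k,\qquad F(A)=E\prod_{k\in A}(1+\zeta_k),\qquad \Xi(A)=\sum_{T}\ \prod_{J\text{ a component of }T}\omega(J).$$

The last sum is over all $T\subset A$ whose components have at most $R$ elements. Let $\omega^*=\max_{|J|\le R}|\omega(J)|$. Then $\omega^*\le CLh^p\to0$.

The first lemma adapts the product expansions of Tikhomirov (1980) and Heinrich (1982). The induction in part (a) is the standard one for cluster expansions (Dobrushin, 1996).

**Lemma 1.** *(a) $\Xi(A)\neq0$, and $\Xi(A)/\Xi(A\setminus\{k\})=1+O(\omega^*)$ uniformly in $A$ and $k\in A$.*

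*(b) If $s$ is real and $A$ has at most $d+1$ components, then $F(A)=\Xi(A)+O(n\alpha_n)$.*

*Proof.* Separating the component that contains $k$ gives

$$\Xi(A)=\Xi(A\setminus\{k\})+\sum_{J:\ k\in J\subset A,\ |J|\le R}\omega(J)\,\Xi(A\setminus J^+). \tag{A.10}$$

Suppose that for all sets smaller than $A$, $\Xi$ is non-zero and the ratios in (a) are within $\frac12$ of $1$. The set $A\setminus J^+$ arises from $A\setminus\{k\}$ by at most $R+1$ deletions. So the ratio for $A$ is within $R^22^{R+1}\omega^*\le\frac12$ of $1$. This proves (a) by induction.

For (b), first let $A=[j,k]$ be a run. Apply (A.9) with $\Delta=\{k\}$, keep the short $T$, and use (A.5). This shows that $F$ satisfies (A.10), for this $A$ and $k$, with an error $e_{jk}=O(\alpha_n)$. Solving the resulting linear recursion in $k$ gives

$$F([j,k])-\Xi([j,k])=\sum_{l=j}^ke_{jl}\,\Xi([l+2,k]),$$

where $\Xi(\emptyset)=1$. Since $|F|\le1$ and $M\alpha_n\to0$, the maximum of $|\Xi|$ over runs is at most $2$. This proves (b) for runs. For general $A$, $\Xi$ factorises exactly over components, and $F$ does so up to $O(\alpha_n)$. ∎

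The derivative of the score is $S'(\theta)=\sum_tK_tQ_tQ_t^T\psi'(r_t)$, where $\psi'(r)=\eta^{-1}\mathbf 1(|r|<\eta)$. Put

$$\Psi(s)=E\big[\det S'(\theta)\,\exp\{is^TS(\theta)\}\big].$$

**Lemma 2.** *If $\theta_0$ and $s_0$ are small enough, then for each $\theta\in\Theta$ there is a function $\Psi^*$ on $R^d\cup\mathcal S$, analytic on $\mathcal S$, with the following properties.*

*(a) $|\Psi(s)-\Psi^*(s)|\le Cn^d\eta^{-d}\alpha_n$ for real $s$.*

*(b) $|\Psi^*(s)|\le CN^de^{-cN}$ for real $|s|\ge s_0/2$.*

*(c) For $s\in\mathcal S$,*

$$\big|N^{-d}e^{-iNs^T\bar a(\theta)}\Psi^*(s)-\det\bar a'(\theta)\,e^{-Ns^TV_ns/2}\big|\le C\epsilon_n(1+\sqrt N|\theta|)^2e^{-cN|s|^2}.$$

*Proof.* Write $\Xi_M=\Xi([1,M])$.

*Step 1: The factor $\Xi_M$.* Apply (A.10) and Lemma 1(a) to each ratio $\Xi([1,k])/\Xi([1,k-1])$, and add the logarithms. This gives

$$\log\Xi_M=\sum_k\omega(\{k\})+\sum_{k\ge2}\omega(\{k-1,k\})+O\Big\{M(\omega^*)^2+M\max_{3\le|J|\le R}|\omega(J)|\Big\}. \tag{A.11}$$

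First let $s$ be real. If $\nu_k\le1$, then $\zeta_k$ equals the sum of $e^{is^T\xi_t}-1$ over block $k$. So (A.3) and (A.11) give $\log\Xi_M=nE(e^{is^T\xi_0}-1)+O(NLh)$. By (A.7),

$$|\Xi_M|\le e^{-cN}\qquad\text{for real }|s|\ge s_0/2. \tag{A.12}$$

Now let $s\in\mathcal S$. From (A.3) and $|EB_k|\le CLh^p(|\theta|+\eta)$ we obtain

$$\omega^*\le CLh^p|s|(|\theta|+\eta+|s|).$$

Using also $\nu_k\le2L$, we have $|\omega(J)|\le CL^3h^{p+1}|s|^3$ for $3\le|J|\le R$, and

$$\omega(\{k-1,k\})=-E\{(s^TB_{k-1})(s^TB_k)\}+O(L^3h^{p+1}|s|^3).$$

For single blocks, put $\rho(y)=e^{iy}-1-iy+y^2/2$. The difference between $\rho(s^TB_k)$ and the sum of $\rho(s^T\xi_t)$ over the block vanishes if $\nu_k\le1$. It is always at most $CL|s|^3\nu_k(\nu_k-1)$ in modulus. Furthermore $E\{\psi(r_t)^3|X_t\}=O(|\theta|+b_h+\eta)$ when $I_t=1$, so

$$|E\rho(s^T\xi_t)|\le Ch^p\{|s|^3(|\theta|+b_h+\eta)+|s|^4\}.$$

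Insert these bounds in (A.11). The quadratic terms sum to $-\frac12s^T(\sum_{\mathcal P}E\xi_t\xi_j^T)s$, so (A.6) yields

$$\log\Xi_M=iNs^T\bar a(\theta)-\tfrac12Ns^TV_ns+\mathcal R, \tag{A.13}$$

$$|\mathcal R|\le CN\big\{|s|^2(|\theta|\tau+\eta)+|s|^3(|\theta|+b_h+\eta+L^2h)+|s|^4\big\}.$$

*Step 2: Construction of $\Psi^*$.* Let $w_t^{jl}$ be the entries of $K_tQ_tQ_t^T\psi'(r_t)$. These matrices have rank at most one, so terms with repeated times cancel in the determinant. Thus

$$\det S'(\theta)=\sum_\varsigma\mathrm{sgn}(\varsigma)\sum_{t_1,\ldots,t_d\text{ distinct}}\ \prod_{l=1}^dw_{t_l}^{l,\varsigma(l)},$$

where $\varsigma$ ranges over permutations of $1,\ldots,d$.

Fix $\varsigma$ and $(t_1,\ldots,t_d)$, and abbreviate the $l$th factor to $w_l$. Let $\Delta$ consist of the blocks containing some $t_l$, together with their neighbours. Apply (A.9) with $A=[1,M]$. For short $T$, and a component $J$ of $\Delta\cup T$, define

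$$\Omega(J)=E\Big\{\prod_{l:\ t_l\text{ in }J}w_l\prod_{k\in J\cap\Delta}(1+\zeta_k)\prod_{k\in J\cap T}\zeta_k\Big\}.$$

Each such $J$ contains at least one $t_l$. Set

$$\Psi^*(s)=\sum_\varsigma\mathrm{sgn}(\varsigma)\sum_{t_1,\ldots,t_d\text{ distinct}}\ \sum_{T\text{ short}}\ \Xi\big([1,M]\setminus(\Delta\cup T)^+\big)\prod_J\Omega(J).$$

This function is analytic in $s$.

By (C3)(iii), $E(|w_l|\mid X_{t_l},Z_{t_l-1},Z_{t_l-2},\ldots)\le CI_{t_l}$. Conditioning successively, starting from the latest time, gives $|\Omega(J)|\le Ch^p$.

Link two of the times $t_l$ if their block indices differ by at most $R+2$, and call the resulting connected classes *groups*. Times in the same component of $\Delta\cup T$ belong to the same group. There are $O(n^rL^{d-r})$ tuples with $r$ groups, and each has $\prod_J|\Omega(J)|\le Ch^{pr}$. Hence

$$\sum_{\text{tuples with }r\text{ groups}}\ \sum_{T\text{ short}}\ \prod_J|\Omega(J)|\le CN^rL^{d-r}. \tag{A.14}$$

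Let $s$ be real. Restricting to short $T$ and factorising by (A.5) costs $O(\eta^{-d}\alpha_n)$ per tuple. It turns $\Psi$ into the formula for $\Psi^*$, with $F$ in place of $\Xi$. By Lemma 1(b) and (A.14), replacing $F$ by $\Xi$ costs $O(N^dn\alpha_n)$ in total. This proves (a).

Since $(\Delta\cup T)^+$ has bounded size, Lemma 1(a) shows that each factor $\Xi$ in $\Psi^*$ equals $\Xi_M\{1+O(\omega^*)\}$. So (b) follows from (A.12) and (A.14).

*Step 3: Evaluation on $\mathcal S$.* By (A.14), tuples with fewer than $d$ groups contribute $O(N^{d-1}L)$ to $\Psi^*/\Xi_M$. There are $n^d\{1+O(L/n)\}$ other tuples. For these, each component $J$ contains exactly one $t_l$.

If $J$ meets $T$, then $\Omega(J)$ contains a factor $\zeta_k$ two blocks away from $t_l$. By (C3)(ii),

$$|\Omega(J)|\le C|s|\,E(|w_l|\nu_k)\le Ch^p|s|Lh .$$

If $J$ does not meet $T$, then $\Omega(J)=E\{w_l\exp(is^T\sum_j\xi_j)\}$, where $j$ ranges over at most three blocks around $t_l$. Since $\psi\psi'$ is odd and $g$ is Lipschitz, $E(w_l\xi_{t_l})=O(h^p\eta)$. Taylor expansion and (A.4) now give

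$$\Omega(J)=h^p\big\{\bar a'(\theta)_{l,\varsigma(l)}+O(\tau|s|+|s|^2)\big\}.$$

As $Lh\le\tau$ and $\omega^*\le C\tau|s|$, we conclude that

$$\Psi^*(s)=N^d\,\Xi_M\big\{\det\bar a'(\theta)+O(\tau|s|+|s|^2+L/N)\big\}. \tag{A.15}$$

Let $c_2>0$ be a lower bound for the eigenvalues of $V_n$. Choose $\theta_0$ and $s_0$ so small that $|\mathcal R|\le\frac14c_2N|s|^2$. On $\mathcal S$ we have $N\,\mathrm{Re}(s^TV_ns)\ge c_2N|s|^2-C$, and

$$|\mathcal R|+\tau|s|+|s|^2+L/N\le C\epsilon_n(1+\sqrt N|\theta|)^2(1+\sqrt N|s|)^4.$$

Part (c) follows from (A.13), (A.15) and $|e^{\mathcal R}-1|\le|\mathcal R|e^{|\mathcal R|}$. ∎

### A.3 Proofs of Theorems 1 and 2

*Step 1: The density of a tilted estimator.* Let $U$ be a random $d$-vector independent of the data. We require its density $\varrho$ to be even and rapidly decreasing, with a smooth characteristic function $\widehat\varrho$ supported in the unit ball. For example, take $\varrho$ proportional to the squared Fourier transform of a smooth, real, even function supported in the ball of radius $\frac12$. For $|v|\le N^{-1/2}$, let $\theta^v$ be the solution in $\Theta$, when there is one, of

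$$S(\theta)=v+\eta U.$$

The area formula (Evans and Gariepy, 1992, Section 3.3) states that, for Lipschitz $S$ and measurable $u\ge0$,

$$\int u(\theta)\,|\det S'(\theta)|\,d\theta=\int\sum_{\theta:\,S(\theta)=y}u(\theta)\,dy.$$

In particular, $\{\theta\in\Theta:S(\theta)=y\}$ is finite for almost every $y$. This set is also convex, so it has at most one point. Therefore $\theta^v$ is almost surely unique when it exists. On $\Theta$ it has the sub-probability density

$$p_v(\theta)=E\big[\eta^{-d}\varrho\{(S(\theta)-v)/\eta\}\det S'(\theta)\big]=(2\pi)^{-d}\int\widehat\varrho(\eta s)\,e^{-is^Tv}\,\Psi(s)\,ds .$$

Density formulae of this type for smooth estimating equations appear in Skovgaard (1990) and Almudevar, Field and Robinson (2000). Portnoy (2012) also adds a small independent perturbation to the score.

Let $\chi$ be a smooth cut-off, equal to $1$ for $|s|\le s_0/2$ and to $0$ for $|s|\ge s_0$. By Lemma 2(a) and (b), replacing $\Psi$ by $\chi\Psi^*$ changes $p_v(\theta)$ by at most

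$$C\eta^{-d}\big(n^d\eta^{-d}\alpha_n+N^de^{-cN}\big)=O(N^{-1}).$$

Put $\chi_v(s)=\chi(s)\widehat\varrho(\eta s)e^{-is^Tv}$. For $|s|\le s_0/2$ we have $\chi_v=1+O(N^{-1/2}|s|)$, and the derivatives of $\chi_v$ are $O(N^{-1/2})$. Elsewhere they are bounded. Apply Cauchy's inequalities to Lemma 2(c), on polydiscs of radius $N^{-1/2}/d$. It follows that the derivatives of order $j\le d+3$ of

$$\chi_v(s)\,N^{-d}e^{-iNs^T\bar a(\theta)}\Psi^*(s)-\det\bar a'(\theta)\,e^{-Ns^TV_ns/2}$$

are bounded on $R^d$ by $CN^{j/2}\epsilon_n(1+\sqrt N|\theta|)^2e^{-cN|s|^2}$.

Multiply this difference by $(2\pi)^{-d}N^de^{iNs^T\bar a(\theta)}$ and integrate over $s$. The Gaussian term gives

$$\bar p(\theta)=N^{d/2}\det\bar a'(\theta)\,\phi_{V_n}\{\sqrt N\bar a(\theta)\},$$

where $\phi_{V_n}$ is the density of $W$. Integrating by parts up to $d+3$ times, and using $|\bar a(\theta)|\ge c|\theta|-C\eta$, we obtain

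$$|p_v(\theta)-\bar p(\theta)|\le C\epsilon_nN^{d/2}(1+\sqrt N|\theta|)^{-d-1}+CN^{-1}.$$

Hence

$$\int_\Theta|p_v-\bar p|=O(\epsilon_n). \tag{A.16}$$

The function $\bar p$ is the density on $\Theta$ of $\bar a^{-1}(N^{-1/2}W)$, and its mass is $1-O(e^{-cN})$. In particular, $\theta^v$ exists with probability $1-O(\epsilon_n)$.

*Step 2: Return to the original estimator.* Consider the $2d$ tilts $v=\pm N^{-1/2}e_j$. By Step 1 and the Markov and Chebyshev inequalities, with probability $1-O(\epsilon_n)$ all the $\theta^v$ exist, $|U|\le N$ and $\sum K_t\le CN$. On this event, convexity of $G_\eta$, (A.2) and minimality of $\widehat\theta$ give

$$(v+\eta U)^T(\widehat\theta-\theta^v)\le G_\eta(\widehat\theta)-G_\eta(\theta^v)\le\tfrac12\eta\sum_tK_t\le CN^{-2}.$$

Thus $\pm(\widehat\theta-\theta^v)_j\le CN^{-3/2}(1+|\widehat\theta|)$ for $v=\pm N^{-1/2}e_j$. Since every $\theta^v$ lies in $\Theta$, these $2d$ inequalities imply $|\widehat\theta|\le C$. Taking $v=N^{-1/2}e_1$, we get

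$$\theta_1^{-v}-CN^{-3/2}\le\widehat\theta_1\le\theta_1^{v}+CN^{-3/2}.$$

Now $\bar p(\theta)\le CN^{d/2}e^{-cN|\theta|^2}$. So under $\bar p$, an interval of length $O(N^{-3/2})$ for $\theta_1$ has probability $O(N^{-1})$. Also $\bar a^{-1}(N^{-1/2}W)=\widetilde\theta+O(\eta)$ outside an event of probability $O(e^{-cN})$. Together with (A.16), these facts give

$$\sup_y|P(\widehat\theta_1\le y)-P(\widetilde\theta_1\le y)|=O(\epsilon_n). \tag{A.17}$$

Under (C5), this is (3.1).

*Step 3: Expansion of $\widetilde\theta$.* The vector $W^*=H_n^{-1}W$ is normal, its covariance converges to $\Sigma$, and $W_1^*$ has variance $\sigma_n^2$. We may restrict attention to $|W^*|\le N^{1/10}$, since the complement has probability $O(N^{-1})$. As $a'$ is Lipschitz,

$$\sqrt N\,\widetilde\theta=W^*+O(N^{-1/2}|W^*|^2).$$

Splitting according to $k-1\le|W^*|<k$ shows that, uniformly in $y$,

$$P\big(|W_1^*-y|\le CN^{-1/2}|W^*|^2\big)\le CN^{-1/2}\sum_{k\ge1}k^{d+1}e^{-c(k-1)^2}=O(N^{-1/2}).$$

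With (A.17), this proves Theorem 1.

If $\partial g/\partial y$ is continuous, then (A.1) gives, as $\theta\to0$ and $h\to0$,

$$a(\theta)=H_n\theta+f(x)g'\int_{\mathcal C}KQ\,(\theta^TQ)^2+o(|\theta|^2).$$

Inverting this relation, we obtain

$$\sqrt N\,\widetilde\theta_1=W_1^*-N^{-1/2}\Lambda(W^*)+o(N^{-1/2})|W^*|^2,\qquad \Lambda(w)=\frac{g'}{2g_\mu(x)}\int_{\mathcal C}K^*\,(w^TQ)^2 .$$

Write $W^*=(W_1^*,W')$. On the range considered, $w_1-N^{-1/2}\Lambda(w)$ has derivative $1+o(1)$ in $w_1$. So for $|y|\le2N^{1/10}$, the event $\sqrt N\widetilde\theta_1\le y$ lies between the two events

$$W_1^*\le y+N^{-1/2}\Lambda(y,W')\pm o(N^{-1/2})(1+y^2+|W'|^2).$$

Integrating the normal density gives, with $y=z\sigma_n$,

$$P(\sqrt N\,\widetilde\theta_1\le z\sigma_n)=\Phi(z)+N^{-1/2}\sigma_n^{-1}E\{\Lambda(W^*)|W_1^*=z\sigma_n\}\,\phi(z)+o(N^{-1/2}).$$

This holds uniformly in $z$, because for larger $|y|$ both sides are within $o(N^{-1/2})$ of $0$ or $1$. Finally, if $w$ is centred normal with covariance $\Sigma$, then

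$$E\{(w^TQ)^2|w_1=z\sigma\}=Q^T\Sigma Q+(z^2-1)(e_1^T\Sigma Q)^2/\sigma^2 .$$

Combined with (3.1), this proves (3.2). ∎

### A.4 Proof of Theorem 3

We return to the original coordinates, and we may assume $L\ge m$. Put $k(v)=f(v)g_\mu(v)$.

*Step 1: Bias.* By (A.1), $a(\theta)=O(h^2)$ at $\theta=(\mu(x),h\mu'(x))^T$. Hence $\delta_1=\theta_{h1}-\mu(x)$, $\delta_2=\theta_{h2}-h\mu'(x)$ and $b_h$ are all $O(h^2)$. The equation $a(\theta_h)=0$ then gives

$$\int K(u)Q(u)\,k(x+hu)\big\{\delta_1+\delta_2u-\tfrac12h^2\mu''(x)u^2-\tfrac16h^3\mu'''(x)u^3\big\}\,du=O(h^4).$$

Expand $k(x+hu)=k(x)+huk'(x)+O(h^2)$ and use the symmetry of $K$. The second coordinate gives $\delta_2=O(h^3)$. The first then gives

$$\mu_h(x)=\mu(x)+\tfrac12h^2\sigma_0\mu''(x)+O(h^4). \tag{A.18}$$

*Step 2: Variance.* Put $\xi_t^*=K_tQ_tD_t$. The event $\xi_t^*\ne\xi_t^0$ has probability $O(h^3)$. The argument for (A.6), with $\tau=1$, therefore gives

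$$V_n=N^{-1}\sum_{\mathcal P}E\xi_t^*\xi_j^{*T}+O(h^2).$$

By the Markov property, $E(\xi_j^*|Y_{j-m},Y_{j-m-1},\ldots)=0$. Hence $E\xi_0^*\xi_j^{*T}=0$ for $j\ge m$. For $1\le j<m$, continuity of $\lambda_j$ gives $E\xi_0^*\xi_j^{*T}=h^2\{\lambda_j(x,x)e_1e_1^T+o(1)\}$. It follows that

$$(V_n)_{11}=\kappa_1f(x)\{1+2\lambda h+o(h)\}+O(h^2),\qquad (V_n)_{12}=O(h),\qquad (V_n)_{22}=O(1).$$

Also $H_n=2\int KQQ^Tk(x+hu)\,du+O(h^2)$. So the first row of $H_n^{-1}$ is $(\{2k(x)\}^{-1}+O(h^2),\,O(h))$. Consequently

$$\sigma_n/\sigma=1+\lambda h+o(h)+O(h^2), \tag{A.19}$$

where the terms $\lambda h+o(h)$ are absent if $m=1$.

Since $nh^5=O(1)$, both $h^2$ and $\sqrt N\,h^4$ are $O(N^{-1/2})$. Substituting (A.18) and (A.19) in Theorem 1, and expanding $\Phi(z\sigma/\sigma_n)$, completes the proof. ∎
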